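# Additive Quantum Divergences Extended to Hermitian Operators: A Classification in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Mishra, Mosonyi, and Wilde bounded the error exponent of quantum state exclusion using an extended divergence, whose first argument is a unit-trace Hermitian operator $\tau$ that need not be positive. We ask which divergences can be extended in this way while keeping data processing and additivity. We answer the question for finite-dimensional systems and positive definite reference states $\sigma$. Every such extension that is finite on at least one nonpositive operator is the integral of $\ln\|\sigma^{-a}\tau\sigma^{-b}\|_{1/(1-a-b)}$ against a unique finite measure on the triangle $0\le b\le a\le\frac12$. No continuity is assumed. Consequently, no quantum relative entropy has such an extension, and the Petz and geometric Rényi divergences have one only at order two. The proof rests on a conversion theorem for noncommuting pairs. The same two-parameter family determines the optimal rate of exact conversion by channels when the source is nonpositive, and it determines the sampling overhead of signed conversion between any two pairs, including pairs of ordinary states. We also obtain a Stein's lemma for nonpositive operators, with remainder $O(\ln^2 n)$, and show that no normalized extension of this kind has a radius below the log-Euclidean bound on exclusion.

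## I. Introduction

A divergence is usually evaluated on two states, but some problems supply an operator that has unit trace and fails to be positive. Quantum state exclusion is one of them, because the dual program for its error probability ranges over Hermitian operators. Ji, Mishra, Mosonyi, and Wilde [1] therefore analyze exclusion with an *extended* sandwiched Rényi divergence. Data processing gives their one-shot converse, and additivity makes it single-letter. They then define an extended radius for any divergence that has an extension [1, Remark 13].

Which divergences do have an extension with these two properties? The question applies in particular to the Umegaki, Belavkin–Staszewski, and geometric Rényi divergences, which appear in the main bounds of Ref. [1] without being extended. To our knowledge it has not been posed before. We show that the requirement is restrictive enough to permit an explicit list of all solutions.

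### A. Literature review

The extended sandwiched Rényi divergence is due to Wang and Wilde [2]. It is built from the symmetric member of Kosaki's family of weighted norms [3], and our list consists of further members of that family. Their monotonicity under channels is familiar in three cases:

- the sandwiched line $a=b$ [2], [4];
- the line $a+b=\frac12$, which gives monotone metrics [5], [6];
- for states, the line $b=0$, which gives a boundary of the data-processing region of the $\alpha$-$z$ divergences [7], [8].

Monotonicity for the remaining parameters can also be obtained by complex interpolation. Our contribution is that the family is *complete*.

Mu, Pomatto, Strack, and Tamuz [9] classified additive classical divergences through large-sample conversion, and we follow their route from conversion to an integral representation. A related rigidity theorem for multiplicative norms is due to Aubrun and Nechita [10]. For quantum states, Haapasalo [11] obtained a representation over an abstractly defined spectrum; see also the recent works [12], [13]. These studies of quantum divergences concern positive arguments, and we use none of their results. Majorization of commuting quasiprobabilities was studied in Ref. [14].

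Conversion of pairs of states with vanishing error in the first state is governed by the relative entropy [15], [16]; Refs. [17], [18] treat refinements and variants. The conversions considered here are exact, and both pairs may be noncommuting. The signed operations we use come from virtual resource theory [19], in the instrument form of Ref. [20].

### B. Main results

Throughout, systems are finite-dimensional and second arguments are positive definite states. For a nonzero Hermitian operator $\gamma$, define

$$
K_{a,b}(\gamma\|\sigma):=\ln\left\|\sigma^{-a}\gamma\sigma^{-b}\right\|_{\frac1{1-a-b}},\qquad \Delta:=\{(a,b):0\le b\le a\le\tfrac12\}. \tag{1}
$$

- **Classification** (Theorem 10). A function of unit-trace Hermitian $\tau$ and of $\sigma$ is additive, obeys data processing, and is finite for some nonpositive $\tau$ if and only if
$$
\mathbf D(\tau\|\sigma)=\int_\Delta K_{a,b}(\tau\|\sigma)\,\mathrm d\mu(a,b) \tag{2}
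$$
for a finite positive measure $\mu$, which is unique. Corollary 12 identifies the standard divergences of this form.

- **Exact conversion** (Theorem 7). If $\tau,\tau'$ have unit trace and $\tau$ is nonpositive, the optimal rate at which channels convert copies of $(\tau,\sigma)$ exactly into copies of $(\tau',\sigma')$ is
$$
\min_{(a,b)\in\Delta}\frac{K_{a,b}(\tau\|\sigma)}{K_{a,b}(\tau'\|\sigma')}. \tag{3}
$$

- **Ordinary states** (Theorem 5 and Corollary 8). The same family gives the overhead of signed conversion between tensor powers up to a factor $e^{O(\ln^2n)}$. It also decides, apart from cases of equality, when one binary ensemble simulates another after taking parities of many samples.

- **Stein's lemma** (Theorem 14). For nonpositive unit-trace $\tau$ and fixed $\varepsilon\in[0,1)$, the extended hypothesis-testing divergence of Ref. [1] satisfies
$$
D_{\rm H}^\varepsilon(\tau^{\otimes n}\|\sigma^{\otimes n})=n\min_{\alpha\in(1,\infty]}\widetilde D_\alpha(\tau\|\sigma)+O(\ln^2n). \tag{4}
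$$

### C. Outline of the paper

Section II fixes the definitions. Section III relates the quantities in (1) to a testing problem with two tests. Section IV turns these tests into conversions. Section V contains the classification and its consequences, and Section VI concludes. Three lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|_p$ for the Schatten norms, with $1/0=\infty$. A *pair* $\mathsf u=(\gamma,\sigma)$ consists of a nonzero Hermitian operator and a positive definite state on the same finite-dimensional space. It is a *unit-trace pair* if $\operatorname{Tr}\gamma=1$, and a *state pair* if $\gamma$ is a state. A unit-trace pair is *nonpositive* if $\gamma$ has a negative eigenvalue, or equivalently if $\|\gamma\|_1>1$. Tensor products of pairs are taken componentwise.

We write $\mathsf u\succeq\mathsf u'$ if some channel maps $\gamma$ to $\gamma'$ and $\sigma$ to $\sigma'$. For $g>0$, we write $\mathsf u\succeq_g\mathsf u'$ if there are completely positive maps $\Phi_+,\Phi_-,\Phi_0$ whose sum is a channel and which satisfy

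$$
(\Phi_++\Phi_-+\Phi_0)[\sigma]=\sigma',\qquad g\,(\Phi_+-\Phi_-)[\gamma]=\gamma'. \tag{5}
$$

We call this a *signed conversion* with overhead $g$. Clearly $\succeq$ implies $\succeq_1$. Multiplying the signs of $n$ independent outcomes shows that $\mathsf u\succeq_g\mathsf u'$ implies $\mathsf u^{\otimes n}\succeq_{g^n}\mathsf u'^{\otimes n}$.

### B. Extended divergences

An *additive extended divergence* is a function $\mathbf D$ from unit-trace pairs to $\mathbb R\cup\{\infty\}$ with three properties:

1. $\mathsf u\succeq\mathsf u'$ implies $\mathbf D(\mathsf u)\ge\mathbf D(\mathsf u')$.
2. $\mathbf D(\mathsf u\otimes\mathsf u')=\mathbf D(\mathsf u)+\mathbf D(\mathsf u')$.
3. $\mathbf D$ is finite on at least one nonpositive pair.

The third condition only removes the trivial extension by $\infty$. A divergence of states is *extendable* if it agrees on state pairs with some additive extended divergence.

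For $\alpha\in(1,\infty]$, put $c=1-1/\alpha$. The extended sandwiched Rényi and hypothesis-testing divergences are [1], [2]

$$
\widetilde D_\alpha(\tau\|\sigma)=\tfrac1c\ln\|\sigma^{-c/2}\tau\sigma^{-c/2}\|_\alpha,
$$

$$
D_{\rm H}^\varepsilon(\tau\|\sigma)=\sup\{-\ln\operatorname{Tr}[\Lambda\sigma]:0\le\Lambda\le I,\ \operatorname{Tr}[\Lambda\tau]\ge1-\varepsilon\}.
$$

## III. Kosaki divergences and their properties

We call the quantities in (1) *Kosaki divergences* and write them as $K_\theta(\mathsf u)$, where $\theta=(a,b)$. It is convenient to let $\theta$ range over the square $\mathsf S:=[0,\frac12]^2$. Table I lists some special cases.

**Table I.** Special Kosaki divergences, with $c=1-1/\alpha$.

| $\theta$ | $K_\theta(\gamma\Vert\sigma)$ |
|---|---|
| $(0,0)$ | $\ln\lVert\gamma\rVert_1$ |
| $(c/2,c/2)$ | $c\,\widetilde D_\alpha(\gamma\Vert\sigma)$ |
| $(1/2,1/2)$ | $D_{\max}(\gamma\Vert\sigma)$ |
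| $(c,0)$, $c\le1/2$ | $\frac1\alpha\ln\operatorname{Tr}[(\sigma^{-c}\gamma^2\sigma^{-c})^{\alpha/2}]$ |
| $(1/2,0)$ | $\frac12\ln\operatorname{Tr}[\gamma^2\sigma^{-1}]$ |

Our main tool is a testing problem in which different tests act on the two sides of $\gamma$. For $t=(t_{\rm L},t_{\rm R})\in\mathbb R^2$, define

$$
T_t(\mathsf u):=\ln\max\left\{\|F\gamma G^\dagger\|_1:\ \|F\|_\infty,\|G\|_\infty\le1,\ \operatorname{Tr}[F\sigma F^\dagger]\le e^{t_{\rm L}},\ \operatorname{Tr}[G\sigma G^\dagger]\le e^{t_{\rm R}}\right\}. \tag{6}
$$

This quantity is finite, and $T_0(\mathsf u)=\ln\|\gamma\|_1$.

**Lemma 1** (Properties of $T$). *For all pairs $\mathsf u,\mathsf u'$ and all $t,t'\in\mathbb R^2$:*

1. *If $\mathsf u\succeq_g\mathsf u'$, then $T_t(\mathsf u')\le T_t(\mathsf u)+\ln g$.*
2. *$T_{t+t'}(\mathsf u\otimes\mathsf u')\ge T_t(\mathsf u)+T_{t'}(\mathsf u')$.*
3. *$T_t(\mathsf u)\ge T_0(\mathsf u)+\min_{\theta\in\mathsf S}\theta\cdot t$.*
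4. *$T_t(\mathsf u)\le K_\theta(\mathsf u)+\theta\cdot t$ for every $\theta\in\mathsf S$.*

*Proof.* See Appendix A. ∎

If $\sigma$ has dimension $d$ and $\nu$ distinct eigenvalues, put $N(\sigma):=\nu^2(1+\log_2d)$. Counting eigenvalues by types, as in pinching arguments [21], gives

$$
\ln N(\sigma^{\otimes n})\le\ell_n:=(2d-2)\ln(n+1)+\ln(1+n\log_2d). \tag{7}
$$

The next lemma cuts $\gamma$ into few pieces. Each piece can be prepared and detected with the same parameters.

**Lemma 2** (Block decomposition). *Every pair $\mathsf u=(\gamma,\sigma)$ admits a decomposition $\gamma=\sum_{j=1}^Je^{w_j}Y_jZ_j^\dagger$, with $J\le N(\sigma)$, $w_j\in\mathbb R$, and points $t_j\in\mathbb R^2$, such that*

$$
\|Y_j\|_2,\|Z_j\|_2\le1,\qquad e^{t_{j,\rm L}}Y_jY_j^\dagger\le\sigma,\qquad e^{t_{j,\rm R}}Z_jZ_j^\dagger\le\sigma, \tag{8}
$$

$$
w_j\le T_{t_j}(\mathsf u), \tag{9}
$$

$$
K_\theta(\mathsf u)\le\max_j\,(w_j-\theta\cdot t_j)+\ln N(\sigma)\qquad\forall\theta\in\mathsf S. \tag{10}
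$$

*Proof.* Let $P,Q$ be eigenprojections of $\sigma$ with eigenvalues $\lambda,\lambda'$. Take a singular value decomposition $P\gamma Q=\sum_ls_l|e_l\rangle\langle f_l|$ with $s_1\ge s_2\ge\dots>0$. For each $k\in\{1,2,4,\dots\}$ not exceeding the rank, set

$$
e^w=ks_k,\qquad t=(\ln k\lambda,\ \ln k\lambda'),
$$

$$
Y=\frac1{\sqrt k}\sum_{k\le l<2k}\frac{s_l}{s_k}|e_l\rangle\langle f_l|,\qquad Z=\frac1{\sqrt k}\sum_{k\le l<2k}|f_l\rangle\langle f_l|,
$$

where the sums stop at the rank. As $P,Q,k$ vary, we obtain at most $N(\sigma)$ operators $e^wYZ^\dagger$, and they sum to $\gamma$.

Each sum has at most $k$ terms. Also $YY^\dagger\le P/k\le\sigma/(k\lambda)$, and similarly for $Z$. This proves (8).

For (9), let $F$ and $G$ project onto the spans of $e_1,\dots,e_k$ and $f_1,\dots,f_k$. They are feasible in (6), and $\|F\gamma G\|_1=s_1+\dots+s_k\ge ks_k$.

Finally, the norm in (1) of a single piece is at most

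$$
\lambda^{-a}\lambda'^{-b}s_k\,k^{1-a-b}=e^{w-\theta\cdot t}.
$$

The triangle inequality gives (10). ∎

**Proposition 3** (Properties of $K$). *For $\theta\in\mathsf S$, the following hold.*

1. *$K_\theta$ is additive, continuous in $\theta$, and symmetric under $a\leftrightarrow b$.*
2. *$K_\theta(\gamma\|\sigma)\ge\ln\|\gamma\|_1$.*
3. *$K_\theta$ is convex in $\theta$. In particular, $K_{a,b}\ge K_{c/2,c/2}$ for $c=a+b$.*
4. *If $\mathsf u\succeq_g\mathsf u'$, then $K_\theta(\mathsf u')\le K_\theta(\mathsf u)+\ln g$.*

*Proof.* Item 1 is immediate from (1) and $\gamma=\gamma^\dagger$. Item 2 is Lemma 1.4 at $t=0$. Lemma 1.4, together with (7), (9), and (10), gives

$$
K_\theta(\mathsf u)=\lim_{n\to\infty}\frac1n\sup_{t\in\mathbb R^2}\left(T_t(\mathsf u^{\otimes n})-\theta\cdot t\right).
$$

Item 3 follows because the right-hand side is a limit of convex functions. Item 4 follows from Lemma 1.1. ∎

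We next show that Lemma 1.4 is almost tight on tensor powers. This is a two-sided analogue of the strong converse exponent of Mosonyi and Ogawa [22]. The small remainder comes from a recursive use of Carathéodory's theorem, in the spirit of Schneider's bound on the nonconvexity of a set [23].

**Theorem 4** (Two-sided testing of tensor powers). *Let $\mathsf u$ be a pair, and put $\phi_n(t):=\min_{\theta\in\mathsf S}(nK_\theta(\mathsf u)+\theta\cdot t)$. For all $n\ge1$ and $t\in\mathbb R^2$,*

$$
\phi_n(t)-\epsilon_n\le T_t(\mathsf u^{\otimes n})\le\phi_n(t),
$$

*where $\epsilon_n:=49\,\ell_n\ln n+3\Omega$ and $\Omega:=\max_{\theta\in\mathsf S}K_\theta(\mathsf u)-K_{0,0}(\mathsf u)$.*

*Proof.* The upper bound is Lemma 1.4. Let $\delta_n:=\sup_t(\phi_n(t)-T_t(\mathsf u^{\otimes n}))$. Lemma 1.3 gives $\delta_n\le n\Omega$, which suffices for $n\le3$.

Let $n\ge4$ and $m:=\lfloor n/4\rfloor$, so that $4m\le n\le7m$. Fix $t$ and apply Lemma 2 to $\mathsf u^{\otimes m}$. By (10),

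$$
\min_{\theta\in\mathsf S}\max_j\left(w_j-\theta\cdot t_j+\tfrac mn\,\theta\cdot t\right)\ge\tfrac mn\phi_n(t)-\ell_m.
$$

The minimax theorem for affine functions provides a probability distribution $(q_j)$ such that

$$
\sum_jq_j(w_j-\theta\cdot t_j)+\tfrac mn\,\theta\cdot t\ge\tfrac mn\phi_n(t)-\ell_m\qquad\forall\theta\in\mathsf S. \tag{11}
$$

The left-hand side depends on $q$ only through $\sum_jq_j(w_j,t_j)\in\mathbb R^3$. By Carathéodory's theorem, we may assume that $q$ has at most four nonzero entries. After relabeling, $q_1\ge\frac14\ge\frac mn$.

By (9) and Lemma 1.4, every $j$ satisfies $w_j-\theta\cdot t_j\le mK_\theta(\mathsf u)$. Keep weight $m/n$ of the first term in (11), and apply this bound to the remaining weight $1-m/n$. Multiplying by $n/m$ yields

$$
w_1+(n-m)K_\theta(\mathsf u)+\theta\cdot(t-t_1)\ge\phi_n(t)-7\ell_n\qquad\forall\theta\in\mathsf S. \tag{12}
$$

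Therefore

$$
\begin{aligned}
T_t(\mathsf u^{\otimes n})&\ge w_1+T_{t-t_1}(\mathsf u^{\otimes(n-m)})\\
&\ge w_1+\phi_{n-m}(t-t_1)-\delta_{n-m}\\
&\ge\phi_n(t)-7\ell_n-\delta_{n-m}.
\end{aligned}
$$

Here the first line uses Lemma 1.2 and (9), and the last uses (12). Thus $\delta_n\le\delta_{n-m}+7\ell_n$. Since $n-m\le6n/7$, the recursion reaches an index at most $3$ within $7\ln n$ steps. As $\ell_n$ is nondecreasing, $\delta_n\le\epsilon_n$. ∎

## IV. Conversion between pairs

### A. Setting

Suppose that $\gamma$ in (5) is a state. Apply the instrument $(\Phi_+,\Phi_-,\Phi_0)$, measure an observable $O$ on its output, and multiply the result by $g$, $-g$, or $0$ according to the instrument's outcome. This gives an unbiased estimator of $\operatorname{Tr}[O\gamma']$ that is bounded by $g\|O\|_\infty$. The *sampling overhead* is therefore

$$
\Gamma(\mathsf u\to\mathsf u'):=\inf\{g>0:\mathsf u\succeq_g\mathsf u'\}.
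$$

If $\sigma$ and $\sigma'$ are thermal states, it is the cost of a virtual Gibbs-preserving transformation.

For unit-trace pairs, the *exact conversion rate* is the supremum of all $R\ge0$ such that $\mathsf u^{\otimes n}\succeq\mathsf u'^{\otimes\lfloor Rn\rfloor}$ for all large $n$.

### B. Characterization of the nonasymptotic overhead

**Theorem 5** (Sampling overhead). *Let $\mathsf u=(\gamma,\sigma)$ and $\mathsf u'=(\gamma',\sigma')$ be pairs, let $n\ge1$, and put $M:=\max_{\theta\in\Delta}(K_\theta(\mathsf u')-nK_\theta(\mathsf u))$. With $\epsilon_n$ as in Theorem 4,*

$$
M\le\ln\Gamma(\mathsf u^{\otimes n}\to\mathsf u')\le M+\epsilon_n+\ln N(\sigma'). \tag{13}
$$

*Consequently, for fixed pairs and $R>0$,*

$$
\ln\Gamma(\mathsf u^{\otimes n}\to\mathsf u'^{\otimes\lfloor Rn\rfloor})=n\max_{\theta\in\Delta}\left(RK_\theta(\mathsf u')-K_\theta(\mathsf u)\right)+O(\ln^2n). \tag{14}
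$$

*Proof.* The lower bound is Proposition 3.4. For the upper bound, apply Lemma 2 to the target $\mathsf u'$. By (9), Lemma 1.4, and the symmetry of $K$,

$$
w_j\le K_\theta(\mathsf u')+\theta\cdot t_j\le M+nK_\theta(\mathsf u)+\theta\cdot t_j\qquad\forall\theta\in\mathsf S.
$$

Theorem 4 now gives $w_j-M-\epsilon_n\le T_{t_j}(\mathsf u^{\otimes n})$. Take optimal tests $F_j,G_j$ for the right-hand side. After multiplying $F_j$ on the left by a unitary and by a scalar in $(0,1]$, they remain feasible and satisfy

$$
\operatorname{Tr}[F_j\gamma^{\otimes n}G_j^\dagger]=e^{w_j-M-\epsilon_n}. \tag{15}
$$

Let $\Phi_\pm$ have the Kraus operators

$$
\frac1{2\sqrt J}\left(Y_j|k\rangle\langle l|F_j\pm Z_j|k\rangle\langle l|G_j\right),
$$

where $1\le j\le J$, and $|k\rangle$ and $|l\rangle$ run over orthonormal bases of the output and input spaces. Expanding gives

$$
(\Phi_+-\Phi_-)[\xi]=\frac1{2J}\sum_j\left(\operatorname{Tr}[F_j\xi G_j^\dagger]\,Y_jZ_j^\dagger+\operatorname{Tr}[G_j\xi F_j^\dagger]\,Z_jY_j^\dagger\right), \tag{16}
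$$

$$
(\Phi_++\Phi_-)[\xi]=\frac1{2J}\sum_j\left(\operatorname{Tr}[F_j\xi F_j^\dagger]\,Y_jY_j^\dagger+\operatorname{Tr}[G_j\xi G_j^\dagger]\,Z_jZ_j^\dagger\right). \tag{17}
$$

Since $\gamma$ and $\gamma'$ are Hermitian, (15) and (16) imply

$$
(\Phi_+-\Phi_-)[\gamma^{\otimes n}]=J^{-1}e^{-M-\epsilon_n}\gamma'.
$$

By (6), (8), and (17), the map $\Phi:=\Phi_++\Phi_-$ is trace nonincreasing and satisfies $\Phi[\sigma^{\otimes n}]\le\sigma'$. Complete it with $\Phi_0[\xi]:=(\operatorname{Tr}\xi-\operatorname{Tr}\Phi[\xi])\,\omega$, where $\omega$ is the normalization of $\sigma'-\Phi[\sigma^{\otimes n}]$, or any state if this difference vanishes.

Then (5) holds with $g=Je^{M+\epsilon_n}$, which proves (13). Equation (14) follows from (7) and additivity. ∎

### C. Exact asymptotic conversion

A channel cannot attach a sign to an outcome. An input with negative eigenvalues can supply that sign.

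**Lemma 6** (Signs from an auxiliary pair). *Let $\mathsf u=(\gamma,\sigma)$, $\mathsf u'=(\gamma',\sigma')$, and $\mathsf v=(\gamma_0,\sigma_0)$ be pairs whose first entries have a common trace $\kappa\in\{0,1\}$. Suppose that $h:=\frac12\|\gamma-\kappa\sigma\|_1>0$, that $\mathsf u\succeq_g\mathsf u'$, and that*

$$
\tfrac12(\|\gamma_0\|_1-\kappa)\ge g\,(6+4\kappa/h).
$$

*Then $\mathsf v\otimes\mathsf u\succeq\mathsf u'$.*

*Proof.* See Appendix B. ∎

**Theorem 7** (Exact conversion). *Let $\mathsf u,\mathsf u',\mathsf v$ be unit-trace pairs with $\mathsf v$ nonpositive, and let $R>0$. The following are equivalent.*

1. *$K_\theta(\mathsf u)\ge RK_\theta(\mathsf u')$ for every $\theta\in\Delta$.*
2. *$\mathsf v^{\otimes k_n}\otimes\mathsf u^{\otimes n}\succeq\mathsf u'^{\otimes\lfloor Rn\rfloor}$ for all large $n$, with some $k_n=O(\ln^2n)$.*
3. *The same conversions exist with some $k_n=o(n)$.*

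*If $\mathsf u$ is itself nonpositive, its exact conversion rate to $\mathsf u'$ is given by (3), where a ratio with zero denominator is $\infty$.*

*Proof.* Item 2 implies item 3, and item 3 implies item 1 by Proposition 3.

Assume item 1, and write $\mathsf v=(\tau_0,\sigma_0)$. Discarding $\mathsf v$ and applying (14) shows that

$$
\mathsf v\otimes\mathsf u^{\otimes n}\succeq_{g_n}\mathsf u'^{\otimes\lfloor Rn\rfloor}\quad\text{with}\quad g_n\le e^{O(\ln^2n)}.
$$

For this source, $h\ge\frac12\|\tau_0-\sigma_0\|_1>0$, because the partial trace contracts the trace norm. Since $\|\tau_0\|_1>1$, the hypothesis of Lemma 6 holds for the auxiliary pair $\mathsf v^{\otimes k}$ with some $k=O(\ln^2n)$. This proves item 2.

For the last assertion, take $\mathsf v=\mathsf u$. The $o(n)$ additional copies do not affect the rate, and surplus copies can be discarded. ∎

The case $\kappa=0$ gives a result involving only ordinary states and channels. For a binary ensemble of distinct states $\rho_0,\rho_1$ with positive definite average, put

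$$
\mathsf u=(\gamma,\sigma):=\left(\tfrac{\rho_0-\rho_1}2,\tfrac{\rho_0+\rho_1}2\right).
$$

The state of $n$ uniformly labeled samples, conditioned on the parity $y$ of their labels, is

$$
\rho_y^{(n)}:=2^{1-n}\sum_{x_1\oplus\dots\oplus x_n=y}\rho_{x_1}\otimes\dots\otimes\rho_{x_n}=\sigma^{\otimes n}+(-1)^y\gamma^{\otimes n}.
$$

**Corollary 8** (Comparison of parity ensembles). *Let $\mathsf u,\mathsf u'$ arise from two such ensembles. If $K_\theta(\mathsf u)>K_\theta(\mathsf u')$ on $\Delta$, then for every large $n$ a single channel maps $\rho_y^{(n)}$ to $\rho_y'^{(n)}$ for both $y=0,1$. Conversely, if such a channel exists for some $n\ge1$, then $K_\theta(\mathsf u)\ge K_\theta(\mathsf u')$ on $\Delta$.*

*Proof.* Such a channel exists exactly when $\mathsf u^{\otimes n}\succeq\mathsf u'^{\otimes n}$, so the converse is Proposition 3.4. Under the strict inequalities, compactness of $\Delta$ and (13) give $\Gamma(\mathsf u^{\otimes(n-1)}\to\mathsf u'^{\otimes n})\to0$. Apply Lemma 6 with $\kappa=0$ and $\mathsf v=\mathsf u$. ∎

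## V. Additive extended divergences

### A. Classification

For a unit-trace pair $\mathsf u$, let $f_{\mathsf u}\in C(\Delta)$ be the function $\theta\mapsto K_\theta(\mathsf u)$. For a pure state $\psi$, it is

$$
K_{a,b}(\psi\|\sigma)=\tfrac12\left(\chi(2a)+\chi(2b)\right),\qquad\chi(s):=\ln\langle\psi|\sigma^{-s}|\psi\rangle. \tag{18}
$$

**Lemma 9** (Density). *The constants and the functions $f_{\mathsf u}$ of state pairs span a dense subspace of $C(\Delta)$. For commuting state pairs, $f_{\mathsf u}$ depends only on $a+b$, and these functions together with the constants span a dense subspace of $C[0,1]$.*

*Proof.* See Appendix C. ∎

**Theorem 10** (Classification). *A function $\mathbf D$ on unit-trace pairs is an additive extended divergence if and only if it has the form (2) for a finite positive Borel measure $\mu$ on $\Delta$. The measure is unique. Moreover, the values of $\mathbf D$ on state pairs determine $\mathbf D$ up to a multiple of $\ln\|\tau\|_1$.*

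*Proof.* Sufficiency follows from Proposition 3.

Conversely, let $\mathsf v$ be nonpositive with $\mathbf D(\mathsf v)<\infty$. Since $f_{\mathsf v}$ is bounded away from zero, Theorem 7 shows that every unit-trace pair can be obtained from a tensor power of $\mathsf v$. Hence $\mathbf D$ is finite everywhere.

If $f_{\mathsf u}\ge f_{\mathsf u'}$, the same theorem gives $k_n\mathbf D(\mathsf v)+n\mathbf D(\mathsf u)\ge n\mathbf D(\mathsf u')$ with $k_n=o(n)$. Thus

$$
f_{\mathsf u}\ge f_{\mathsf u'}\quad\Longrightarrow\quad\mathbf D(\mathsf u)\ge\mathbf D(\mathsf u'). \tag{19}
$$

The functions $(f_{\mathsf u}-f_{\mathsf u'})/m$, with $m$ a positive integer, form a rational vector space $V$. Define

$$
L\left(\frac{f_{\mathsf u}-f_{\mathsf u'}}m\right):=\frac{\mathbf D(\mathsf u)-\mathbf D(\mathsf u')}m.
$$

After clearing denominators and rearranging, any inequality between elements of $V$ compares the functions of two tensor products. By (19), $L$ is therefore well defined, rational-linear, and order preserving.

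The space $V$ contains the constant $1$, which is the function of the pair $\tau=\operatorname{diag}(\frac{1+e}2,\frac{1-e}2)$, $\sigma=|\tau|/e$. It follows that $|L(f)|\le L(1)\|f\|_\infty$. By Lemma 9, $V$ is dense, so $L$ extends uniquely to a positive linear functional on $C(\Delta)$. The Riesz representation theorem gives the unique measure $\mu$.

Finally, suppose that $\mu$ and $\mu'$ give the same values on state pairs. Subtract from $\mu-\mu'$ a point mass at the origin so that the total mass becomes zero. Functions of state pairs vanish at the origin, so the resulting signed measure annihilates them as well as the constants. By Lemma 9 it is zero. Since $K_{0,0}(\tau\|\sigma)=\ln\|\tau\|_1$, the last assertion follows. ∎

**Remark 11** (The whole triangle is needed). For every nonempty relatively open set $U\subseteq\Delta$, density of $V$ provides unit-trace pairs such that $f_{\mathsf u}-f_{\mathsf u'}$ is positive outside $U$ and negative somewhere in $U$. Hence no proper closed subset of $\Delta$ suffices in Theorem 7. In particular, the extended sandwiched divergences do not suffice.

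### B. Extendability of known divergences

Recall that the $\alpha$-$z$ divergence [7] and the geometric Rényi divergence are

$$
D_{\alpha,z}(\rho\|\sigma)=\frac{\ln\operatorname{Tr}\left[\left(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\right)^z\right]}{\alpha-1},\qquad\widehat D_\alpha(\rho\|\sigma)=\frac{\ln\operatorname{Tr}\left[\sigma\left(\sigma^{-\frac12}\rho\sigma^{-\frac12}\right)^\alpha\right]}{\alpha-1}.
$$

The Petz divergence is $D_{\alpha,1}$. We say that a divergence has *order* $\alpha$ if it equals the classical Rényi divergence of that order on commuting state pairs.

**Corollary 12** (Extendable Rényi divergences).

1. *No divergence of order $\alpha\in[0,1]$ is extendable. This covers the Umegaki and Belavkin–Staszewski divergences.*
2. *For $\alpha\in(1,\infty]$ and $c=1-1/\alpha$, the extendable divergences of order $\alpha$ are, on state pairs, exactly the averages of $K_{a,b}/c$ over the segment $a+b=c$ in $\Delta$.*
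3. *For $\alpha\in(1,\infty)$ and $z>0$, $D_{\alpha,z}$ is extendable if and only if $z=\alpha$, or $z=\alpha/2$ and $\alpha\le2$. In this range, the Petz and geometric Rényi divergences are extendable if and only if $\alpha=2$.*

*Proof.* For item 1, take $\rho=\operatorname{diag}(p,1-p)$ and $\sigma=\operatorname{diag}(\eta,1-\eta)$ with $p>0$ and $\eta\le\frac12$. Then

$$
\ln p\le K_{a,b}(\rho\|\sigma)-(a+b)\ln(1/\eta)\le0.
$$

For an extendable divergence, $\mathbf D(\rho\|\sigma)/\ln(1/\eta)$ therefore has a limit as $\eta\to0$ that does not depend on $p$. For order $\alpha\le1$, however, this limit is $1$ at $p=1$ and at most $\frac12$ at $p=\frac12$.

For item 2, repeat the last paragraph of the proof of Theorem 10 with the commuting part of Lemma 9. It shows that the image of $\mu$ under $(a,b)\mapsto a+b$ is a mass $1/c$ at $c$, plus possibly a mass at $0$. The latter does not contribute on states. The converse is immediate.

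For item 3, sufficiency follows from Table I. For necessity, observe that on pure states $D_{\alpha,z}$ and $\widehat D_\alpha$ equal $\chi(s)/s$, with $s=(\alpha-1)/z$ and $s=1$, respectively. By item 2 and (18), extendability requires

$$
\frac{\chi(s)}s=\int\frac{\chi(y)}y\,\mathrm d\nu(y),\qquad\nu:=\int\frac{a\,\delta_{2a}+b\,\delta_{2b}}c\,\mathrm d\bar\mu(a,b), \tag{20}
$$

where $\bar\mu$ is a probability measure on the segment and $\delta_y$ is the unit mass at $y$. Thus $\nu$ is a probability measure on $(0,1]$.

Choose $\sigma\propto\operatorname{diag}(1,e^{-\eta})$ and $|\psi\rangle=(\sqrt{2/3},\sqrt{1/3})$. Uniformly for bounded $y$,

$$
\frac{\chi(y)}y=\ln(1+e^{-\eta})+\frac\eta3+\frac{\eta^2y}9+\frac{\eta^3y^2}{81}+O(\eta^4).
$$

Comparing coefficients in (20) shows that $\nu$ has mean $s$ and second moment $s^2$. Hence $\nu=\delta_s$. It follows that $\bar\mu$-almost every point has $a=s/2$ and $b\in\{0,a\}$. Therefore $s=c$ or $s=2c\le1$, which gives the stated cases. ∎

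Ref. [1] also emphasizes multivariate divergences that do not reduce to pairwise ones. Among real-valued additive divergences, none survives the extension of all arguments but one.

**Corollary 13** (Multivariate extensions split). *Let $\mathbf D(\tau_1,\dots,\tau_r\|\sigma)$ be real-valued on all tuples of unit-trace Hermitian operators with a positive definite state $\sigma$. If it is additive and obeys data processing, then*

$$
\mathbf D(\tau_1,\dots,\tau_r\|\sigma)=\sum_{x=1}^r\mathbf D_x(\tau_x\|\sigma),
$$

*where each $\mathbf D_x$ has the form (2).*

*Proof.* Suppose that two tuples satisfy $f_{(\tau_x,\sigma)}\ge f_{(\tau'_x,\sigma')}$ for every $x$. For each $x$, Theorem 7 gives a channel converting $n$ copies of the $x$th pair, with the help of $k_n=o(n)$ copies of a fixed nonpositive pair $(\tau_0,\sigma_0)$. We may take the same $k_n$ for all $x$.

Append to $n$ copies of the first tuple $k_n$ copies of $(\tau_0,\dots,\tau_0\|\sigma_0)$ and one flag tuple $(|1\rangle\langle1|,\dots,|r\rangle\langle r|\,\|\,I/r)$. Measuring the flag and applying the corresponding channel produces $n$ copies of the second tuple. The appended tuples contribute $o(n)$ to $\mathbf D$, so the first tuple has at least the value of the second. In particular, $\mathbf D$ depends only on the $r$ functions $f_{(\tau_x,\sigma)}$.

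Since $f_{(\sigma,\sigma)}=0$, these functions are the same for the original tuple and for the tensor product over $x$ of the tuples $(\sigma,\dots,\tau_x,\dots,\sigma\|\sigma)$, with $\tau_x$ in position $x$. Additivity gives the sum, and Theorem 10 applies to each term. ∎

### C. Extended hypothesis testing and state exclusion

For a unit-trace pair, put $D_\star(\tau\|\sigma):=\inf_{\alpha\in(1,\infty]}\widetilde D_\alpha(\tau\|\sigma)$. Proposition 3 implies

$$
K_{a,b}(\tau\|\sigma)\ge(a+b)\,D_\star(\tau\|\sigma). \tag{21}
$$

**Theorem 14** (Stein's lemma for nonpositive operators). *For every nonpositive unit-trace pair $\mathsf u=(\tau,\sigma)$ and every fixed $\varepsilon\in[0,1)$, Eq. (4) holds.*

*Proof.* Since $\widetilde D_\alpha(\tau\|\sigma)\ge c^{-1}\ln\|\tau\|_1$ diverges as $\alpha\searrow1$, the infimum $D_\star$ is positive and is attained at some $c_\star\in(0,1]$.

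Let $\Lambda$ be a feasible test. Lemma 1.4, with $F=G=\Lambda^{1/2}$ and $\theta=(c_\star/2,c_\star/2)$, gives

$$
\ln(1-\varepsilon)\le nc_\star D_\star+c_\star\ln\operatorname{Tr}[\Lambda\sigma^{\otimes n}].
$$

This is the upper bound, which is also contained in Ref. [1, Lemma 6].

For the lower bound, let

$$
\mathsf u':=\left(|1\rangle\langle1|,\ \operatorname{diag}(e^{-D_\star},1-e^{-D_\star})\right).
$$

Then $K_{a,b}(\mathsf u')=(a+b)D_\star$. By (21) and Theorem 7 with $\mathsf v=\mathsf u$, a channel converts $\mathsf u^{\otimes n}$ into $\mathsf u'^{\otimes m}$ for some $m=n-O(\ln^2n)$. Its adjoint maps $|1\rangle\langle1|^{\otimes m}$ to a test $\Lambda$ with $\operatorname{Tr}[\Lambda\tau^{\otimes n}]=1$ and $\operatorname{Tr}[\Lambda\sigma^{\otimes n}]=e^{-mD_\star}$. ∎

**Remark 15** (Comparison with states). For states, the expansion of $D_{\rm H}^\varepsilon$ generally contains a term of order $\sqrt n$ [24], [25]. Any negative eigenvalue removes this term. Also, $D_\star$ obeys data processing, is additive on tensor powers, and equals the Umegaki divergence $D$ on states. Thus Corollary 12.1 would fail if additivity were required only on tensor powers.

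We finally return to exclusion. The extended left radius of a tuple $\rho_{[r]}=(\rho_1,\dots,\rho_r)$ is

$$
R^{\mathbf D,\rm ext}(\rho_{[r]}):=\inf_{\tau=\tau^\dagger,\ \operatorname{Tr}\tau=1}\ \max_x\mathbf D(\tau\|\rho_x).
$$

The bound of Ref. [1] on the exclusion exponent is the log-Euclidean Chernoff divergence $C^\flat(\rho_{[r]})=\min_\omega\max_xD(\omega\|\rho_x)$, with the minimum over states. We use two facts recorded in Ref. [1]:

- $C^\flat(\rho_{[r]}^{\otimes n})=nC^\flat(\rho_{[r]})$.
- $\widetilde D_\alpha(\tau\|\sigma)-\frac\alpha{\alpha-1}\ln\|\tau\|_1$ is nondecreasing in $\alpha$ and tends to $D\big(\frac{|\tau|}{\|\tau\|_1}\big\|\sigma\big)$ as $\alpha\searrow1$ [1, Theorem 5].

Call $\mathbf D$ *normalized* if $\mathbf D(|1\rangle\langle1|\,\|\,I/2)=\ln2$.

**Corollary 16** (Optimality of $C^\flat$ among extended radii). *For positive definite states $\rho_1,\dots,\rho_r$ and every $n\ge1$,*

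$$
\inf_{\mathbf D}\frac1nR^{\mathbf D,\rm ext}(\rho_{[r]}^{\otimes n})=C^\flat(\rho_{[r]}),
$$

*where the infimum is over all normalized additive extended divergences.*

*Proof.* Normalization means that $\int(a+b)\,\mathrm d\mu=1$. By (21), the second fact, and $\|\tau\|_1\ge1$,

$$
\mathbf D(\tau\|\sigma)\ge D_\star(\tau\|\sigma)\ge D\Big(\tfrac{|\tau|}{\|\tau\|_1}\Big\|\sigma\Big).
$$

The first fact then gives the lower bound. For the upper bound, take $\mathbf D=\widetilde D_\alpha$ and $\tau=\omega^{\otimes n}$, with $\omega$ optimal for $C^\flat$, and let $\alpha\searrow1$. ∎

For a fixed divergence, extending the radius can still help. The following example shows that the two radii compared in Ref. [1, Remark 13] can differ by an arbitrarily large amount, even for two qubit states.

**Example 17.** For $s>1$, let

$$
A_\pm=\begin{pmatrix}1&\pm s\\\pm s&s^2+1\end{pmatrix},\qquad\rho_\pm\propto A_\pm^{-2}.
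$$

Up to a common additive constant, $\widetilde D_2(\tau\|\rho_\pm)=\ln\operatorname{Tr}[(\tau A_\pm)^2]$. The maximum of the two traces is convex in $\tau$ and invariant under conjugation by $\operatorname{diag}(1,-1)$. We may therefore take $\tau=\operatorname{diag}(1-y,y)$, for which both traces equal

$$
1+2(s^2-1)y+(s^4+2)y^2.
$$

The minimum is $1$ over $y\in[0,1]$ and $(2s^2+1)/(s^4+2)$ over $y\in\mathbb R$. The radii thus differ by $\ln\frac{s^4+2}{2s^2+1}$.

## VI. Conclusion

### A. Summary of results

In finite dimensions and with positive definite reference states, the additive extended divergences are exactly the positive mixtures of Kosaki divergences over a triangle. Its vertices are the log trace norm, the max-divergence, and the Petz divergence of order two (up to scale), and the sandwiched family forms one edge. The same triangle governs the overhead of signed conversion and the exact conversion rate from nonpositive pairs. For exclusion, replacing the sandwiched family by any other normalized additive extension cannot bring the extended radius below $C^\flat$.

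### B. Future directions

We do not know whether the remainder $O(\ln^2n)$ in Theorem 4 can be reduced to $O(\ln n)$. That would determine the sampling overhead up to a polynomial factor. We have also not treated pairs with a singular reference state, or divergences between a Hermiticity-preserving map and a channel. A classification of the latter would show how far extended radii can go in channel exclusion.

## Appendix A: Proof of Lemma 1

The objective and constraints in (6) depend only on $|F|$ and $|G|$. We may therefore allow $F$ and $G$ to map into larger spaces.

*Item 1.* A Stinespring dilation of the instrument gives an isometry $W$ and an operator $S$ on the environment $E$, with eigenvalues in $\{1,-1,0\}$, such that

$$
\sigma'=\operatorname{Tr}_E[W\sigma W^\dagger],\qquad\gamma'=g\operatorname{Tr}_E[(I\otimes S)W\gamma W^\dagger].
$$

If $F,G$ are feasible for $\mathsf u'$, then $\tilde F=(F\otimes S)W$ and $\tilde G=(G\otimes I)W$ are feasible for $\mathsf u$. Since the partial trace contracts the trace norm, $\|F\gamma'G^\dagger\|_1\le g\|\tilde F\gamma\tilde G^\dagger\|_1$.

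*Item 2.* Take tensor products of feasible tests.

*Item 3.* Take $F=\min\{1,e^{t_{\rm L}/2}\}I$ and $G=\min\{1,e^{t_{\rm R}/2}\}I$.

*Item 4.* Hölder's inequality gives

$$
\|F\gamma G^\dagger\|_1\le\|F\sigma^a\|_{1/a}\;e^{K_{a,b}(\mathsf u)}\;\|G\sigma^b\|_{1/b}.
$$

The Araki–Lieb–Thirring inequality states that $\operatorname{Tr}[(BAB)^q]\le\operatorname{Tr}[B^qA^qB^q]$ for $A,B\ge0$ and $q\ge1$. For $0<a\le\frac12$, it yields

$$
\|F\sigma^a\|_{1/a}^{1/a}=\operatorname{Tr}\left[(|F|\sigma^{2a}|F|)^{\frac1{2a}}\right]\le\operatorname{Tr}[|F|^{1/a}\sigma]\le\operatorname{Tr}[|F|^2\sigma]\le e^{t_{\rm L}}.
$$

Hence $\|F\sigma^a\|_{1/a}\le e^{at_{\rm L}}$, which also holds at $a=0$. The same argument applies to $G$. ∎

## Appendix B: Proof of Lemma 6

Call a channel *admissible* if it maps $\sigma$ to $\sigma'$. The replacer channel $\mathcal E[\xi]:=\operatorname{Tr}[\xi]\,\sigma'$ is admissible.

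Let $\Pi$ project onto the positive eigenspace of $\gamma-\kappa\sigma$, and put $H:=\Pi-\operatorname{Tr}[\Pi\sigma]I$. Then

$$
\|H\|_\infty\le1,\qquad\operatorname{Tr}[H\sigma]=0,\qquad\operatorname{Tr}[H\gamma]=h.
$$

Let $\Phi$ be either of the maps $\Phi_\pm$ in (5). Since $\Phi[\sigma]\le\sigma'$, the operator

$$
\omega:=\frac{2\sigma'-\Phi[\sigma]}{2-\operatorname{Tr}\Phi[\sigma]}
$$

is a state with $\omega\le2\sigma'$. The following two maps are therefore admissible channels:

$$
\begin{aligned}
\mathcal N[\xi]&:=\tfrac12\Phi[\xi]+\left(\operatorname{Tr}\xi-\tfrac12\operatorname{Tr}\Phi[\xi]\right)\omega,\\
\mathcal R[\xi]&:=\operatorname{Tr}\left[\tfrac{I+H}2\xi\right]\omega+\operatorname{Tr}\left[\tfrac{I-H}2\xi\right](2\sigma'-\omega).
\end{aligned}
$$

Put $\beta:=\operatorname{Tr}\Phi[\gamma]$. Since $(\mathcal R-\mathcal E)[\gamma]=h(\omega-\sigma')$, we have

$$
\Phi[\gamma]-\beta\sigma'=2(\mathcal N-\mathcal E)[\gamma]+\frac{\beta-2\kappa}h(\mathcal R-\mathcal E)[\gamma]. \tag{22}
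$$

The positive and negative parts of $\gamma-\kappa\sigma$ both have trace $h$, so $-h\le\beta\le\kappa+h$. The absolute values of the two coefficients in (22) thus sum to at most $3+2\kappa/h$.

Subtract (22) for $\Phi_-$ from (22) for $\Phi_+$ and multiply by $g$. Taking traces in (5) gives $g(\beta_+-\beta_-)=\kappa$. We obtain admissible channels $\mathcal N_1,\dots,\mathcal N_4$ and real numbers $q_i$ with

$$
\gamma'-\kappa\sigma'=\sum_iq_i(\mathcal N_i-\mathcal E)[\gamma],\qquad\sum_i|q_i|\le Q:=\tfrac12(\|\gamma_0\|_1-\kappa).
$$

The maps

$$
\mathcal M_+:=\mathcal E+\sum_{q_i>0}\frac{q_i}{Q+\kappa}(\mathcal N_i-\mathcal E),\qquad\mathcal M_-:=\mathcal E+\sum_{q_i<0}\frac{|q_i|}Q(\mathcal N_i-\mathcal E)
$$

are convex combinations of admissible channels. Using $\kappa^2=\kappa$, we find

$$
(Q+\kappa)\mathcal M_+[\gamma]-Q\,\mathcal M_-[\gamma]=\gamma'.
$$

The positive and negative parts of $\gamma_0$ have traces $Q+\kappa$ and $Q$. Measure the projection onto the negative eigenspace of $\gamma_0$ on the auxiliary system and discard that system. Apply $\mathcal M_-$ if this outcome occurs and $\mathcal M_+$ otherwise. The resulting channel maps $\gamma_0\otimes\gamma$ to $\gamma'$ and $\sigma_0\otimes\sigma$ to $\sigma'$. ∎

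## Appendix C: Proof of Lemma 9

Let $\mathcal C$ be the uniform closure of the functions $f_{\mathsf u}/m+y$, where $\mathsf u$ is a state pair, $m$ is a positive integer, and $y\in\mathbb R$. By additivity, $\mathcal C$ is a closed convex cone.

We claim that $\mathcal C$ is closed under pointwise maxima. After passing to a common denominator and subtracting a constant, it suffices to treat $\max\{f_{\mathsf u}-s,f_{\mathsf u'}\}$ for $s\ge0$ and state pairs $\mathsf u=(\rho,\sigma)$, $\mathsf u'=(\rho',\sigma')$. Put $p_n=e^{-ns}/2$ and

$$
\mathsf u_n:=\left(p_n\rho^{\otimes n}\oplus(1-p_n)\rho'^{\otimes n},\ \tfrac12\sigma^{\otimes n}\oplus\tfrac12\sigma'^{\otimes n}\right).
$$

A Schatten norm of a direct sum of two blocks lies between the larger block norm and twice that norm. Hence

$$
\left\|f_{\mathsf u_n}-n\max\{f_{\mathsf u}-s,f_{\mathsf u'}\}\right\|_\infty\le\ln4,
$$

which proves the claim. The identity

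$$
\max\{f_1-f_2,f_3-f_4\}=\max\{f_1+f_4,f_3+f_2\}-(f_2+f_4)
$$

then shows that $\mathcal C-\mathcal C$ is a vector lattice. It contains the constants.

It also separates the points of $\Delta$. In (18), the choice $\sigma=I/2$ gives $(a+b)\ln2$. If $\psi$ is not an eigenvector of $\sigma$, then $\chi$ is strictly convex, so (18) separates distinct points of $\Delta$ that have the same sum $a+b$. The lattice form of the Stone–Weierstrass theorem now gives density.

Tensor products and direct sums preserve commutativity, and $(a+b)\ln2$ comes from a commuting pair. The same argument therefore proves the second assertion. ∎
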